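\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\Large One-round distributed sufficient dimension reduction beyond the efficiency of principal support vector machines}
\author{Claude}
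\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal support vector machines estimate the central subspace of a regression. \citet{JYY} showed that their full-sample accuracy can be reproduced on distributed data, in one round if the machines are few and in several rounds otherwise. We show that this accuracy can be surpassed in one round, however the data are split. Each machine reports sliced polynomial moments, whose number may diverge arbitrarily slowly. Under the linearity condition, an exponential moment and an identification condition, the resulting estimator is asymptotically normal. Its covariance is no larger than that of any nondegenerate pooled principal (weighted) support vector machine, and equals the semiparametric efficiency bound when the Fisher information is finite. For normal predictors and a smooth regression, a bounded number of moments already gives a strict gain in every direction. Among protocols that add up codes of single observations, efficiency is possible with $N_n$ bits per machine if and only if $N_n/\log n\to\infty$. A refined version, started from an initial estimator, needs only four moments and messages quadratic in the dimension.
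\end{abstract}

{\bf Key Words:} Communication complexity; Distributed estimation; Principal support vector machine; Semiparametric efficiency; Sufficient dimension reduction

\section{Introduction}
Let $Y$ be a real response and $X$ a $p$-dimensional predictor. Sufficient dimension reduction \citep{Li91,Cook98} seeks a few linear combinations $\beta\T X$ that carry all the information in $X$ about $Y$, in the sense that
$$Y\indep X\mid\beta\T X.$$
The smallest column space of such a matrix $\beta$ is the central subspace $\cS_{Y|X}$, whose dimension we write as $d$. Many of its estimators rest on the linearity condition, which asks that $E(X\mid\beta\T X)$ be affine. They include sliced inverse regression \citep{Li91}, principal support vector machines \citep[PSVM;][]{LAL} and the weighted PSVM for binary responses \citep{Shin}.

\citet{JYY} studied PSVM when $n=km$ observations are held in $k$ batches of size $m$. Their main result is that two distributed estimators share the limit law of the pooled estimator. The naive estimator uses one round and requires at least $k=o(m)$. The refined estimator, built on the smoothing method of \citet{CLZ} and \citet{WYCL}, removes this requirement at the price of order $\log_2\log_m n$ rounds. Later work treats distributed inverse regression (\citealp{XZF}; see also arXiv:2509.11455) and iterative estimation of the central mean subspace \citep{ZXZ,LHWSZ}, with the pooled method or the optimal rate as the benchmark. For general convex losses, one round of short messages cannot even reach the pooled rate \citep{SSG}.

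Pooled PSVM is not the best possible benchmark, however. With all the data in one place, \citet{MZ13} obtained a semiparametrically efficient estimator by kernel smoothing. Under the linearity condition, \citet{SCW} gave an adaptive estimator for $d=1$, and \citet{MJH} showed how to use the condition to improve on the estimator of \citet{MZ13}. These procedures smooth the individual observations along an estimated direction. The question here is how much of the data must be communicated to reach such accuracy, when no machine knows the direction.

We prove that one round of sums is enough (Theorem~\ref{th:one}). The number of sums may grow arbitrarily slowly, and there is no condition on $k$, on the batch sizes or on how the data were split. The limiting covariance is at most that of pooled PSVM, simultaneously for all slicings, class weights and cost parameters for which the PSVM limit theory applies (Theorem~\ref{th:compare}). It is also the smallest attainable (Theorem~\ref{th:bound}). Thus the theorems of \citet{JYY} are improved in both the number of rounds and the variance. Finally, Theorem~\ref{th:bits} determines exactly which message lengths allow efficiency when messages are sums. To our knowledge, no one-round efficient estimator of the central subspace has been published for an unrestricted number of machines.

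The construction joins two facts. First, under the linearity condition every function of $(\beta\T X,Y)$ gives an exactly unbiased estimating equation \citep{SCW,MZ12}. A crude approximation of the best function therefore costs a little variance and no bias. Second, if the function is polynomial in $\beta\T X$, the equation can be evaluated at every $\beta$ from finitely many moments that do not involve $\beta$. We combine the equations by the generalized method of moments \citep{Hansen} with a ridge weight \citep{CF}. Reaching efficiency through a growing list of moments is an idea of \citet{Chamberlain} and \citet{Newey}. In dimension reduction, \citet{CookNi} combined sliced first moments optimally and \citet{YinCook} used sliced third moments.

Throughout, $p$ is fixed, $d$ is known with $1\le d<p$, and limits are taken at a fixed law. The one-round estimator needs exponential tails, and its messages grow quickly with $p$. Section~4 relaxes both restrictions when an initial estimator is available.

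\section{Principal support vector machines as estimating equations}
Put $q=p-d$ and $\Sigma=\cov(X)$, and let $(\beta,\gamma)$ be an orthogonal matrix with $\spn(\beta)=\cS_{Y|X}$. Define
$$U=\beta\T X,\qquad V=\gamma\T X-E(\gamma\T X\mid U),\qquad W=(1,U\T)\T,\qquad \tilde X=(1,X\T)\T,$$
and $\Sigma_\perp=\cov(V)$. By the linearity condition, $V=\Gamma_0\tilde X=\gamma_*\T(X-EX)$ for matrices $\Gamma_0$ and $\gamma_*$ with $\gamma\T\gamma_*=I_q$ and $\beta\T\Sigma\gamma_*=0$. Conditional independence gives
\begin{equation}\label{eq:key}
E(V\mid U,Y)=0 .
\end{equation}
We write $E_n$ for the average over $n$ independent copies of $(X,Y)$, and use Frobenius norms and inner products. The error of a $d$-dimensional subspace $\cS=\spn(b)$ is measured by the $q\times d$ matrix
$$B(\cS)=\gamma\T b\,(\beta\T b)^{-1},$$
set to zero if the inverse does not exist. Near $\cS_{Y|X}$, the orthogonal projection onto $\cS$ is $\beta\beta\T+\gamma B\beta\T+\beta B\T\gamma\T+O(\|B\|^2)$. All expansions of $B(\cS)$ below include the assertion that the inverse exists with probability tending to one.

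For $\ell=1,\ldots,R$, let $\tilde Y_\ell\in\{-1,1\}$ be a function of $Y$, and let $w_\ell>0$ be a function of $\tilde Y_\ell$. The pooled method finds a minimizer $(\hat\psi_\ell,\hat t_\ell)$ of
$$\hat L_\ell(\psi,t)=\lambda_n^{-1}\psi\T\hat\Sigma\psi+E_n\big[w_\ell\{1-\tilde Y_\ell(\psi\T X-t)\}^+\big],$$
where $\hat\Sigma$ is the sample covariance. It returns the leading $d$-dimensional eigenspace $\hat\cS_n$ of $\hat M_n=\sum_\ell\hat\psi_\ell\hat\psi_\ell\T$. PSVM thresholds $Y$ and takes $w_\ell=1$. Weighted PSVM takes $\tilde Y_\ell=Y$ and varies the weights. We suppose $\lambda_n^{-1}=\tau+o(n^{-1/2})$ with $\tau\ge0$, which covers a fixed cost and the choice $\lambda_n=2n^{2/3}$ of \citet{JYY}.

Let $L_\ell$ be the population objective with $\tau$ in place of $\lambda_n^{-1}$, and let $(\psi_\ell,t_\ell)$ minimize it. Put $M_0=\sum_\ell\psi_\ell\psi_\ell\T$, $a_\ell=\beta\T\psi_\ell$, $A=\sum_\ell a_\ell a_\ell\T$ and $\rho_\ell=1-\tilde Y_\ell(\psi_\ell\T X-t_\ell)$. Fix a $C^1$ function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and set
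$$e_\ell=w_\ell\tilde Y_\ell I(\rho_\ell>0)-2\tau a_\ell\T(U-EU),\qquad
H_\ell=2\tau\Sigma_\perp+\lim_{h\downarrow0}E\{w_\ell h^{-1}\chi'(\rho_\ell/h)VV\T\}.$$

\begin{proposition}\label{pr:psvm}
Under Assumptions 1, 2 and 5 in the Appendix,
$$B(\hat\cS_n)=E_n\zeta_{\rm P}+o_P(n^{-1/2}),\qquad \zeta_{\rm P}=\sum_{\ell=1}^R e_\ell H_\ell^{-1}Va_\ell\T A^{-1}.$$
\end{proposition}

This is the subspace form of the expansion of \citet{LAL}. The second term of $e_\ell$ accounts for the estimation of $\Sigma$ and vanishes if $\tau=0$. The benchmark to be improved is $\Sigma_{\rm P}=\cov(\vc\zeta_{\rm P})$.

Each entry of $\zeta_{\rm P}$ has the form $V\T f(U,Y)$, which suggests optimizing over $f$. Let $\cF$ be the linear span of the functions $\phi(u)I(y\in J)$, where $J$ is a Borel set and $\phi:\RR^d\to\RR^q$ is $C^1$ with bounded derivative. With $\dot f=\partial f/\partial u\T$, define
$$\cG f=\big(-E\{VV\T\dot f(U,Y)\},\ E\{f(U,Y)W\T\}\big)\in\DD:=\RR^{q\times d}\times\RR^{q\times(d+1)}.$$
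The two components measure the sensitivity of the equation $E(V\T f)=0$ to the subspace and to the regression of $\gamma\T X$ on $U$. Let $\cT$ be the closure of $\{(V\T f,\cG f):f\in\cF\}$ in $L^2\times\DD$. For $c\in\RR^{q\times d}$, let $\cT_c=\{\xi:(\xi,(c,0))\in\cT\}$.

\begin{proposition}\label{pr:onto}
(i) Under Assumptions 1, 2 and 5, $\ip{c}{\zeta_{\rm P}}\in\cT_c$ for every $c$. (ii) Under Assumptions 1--3, $\cG$ maps $\cF$ onto $\DD$.
\end{proposition}

By (ii), $\cT_c$ is a translate of the closed subspace $\cT_0$. Its element of least norm is the one orthogonal to $\cT_0$. This element is linear in $c$, so it equals $\ip{c}{\zeta_*}$ for a mean zero random matrix $\zeta_*$. Put $\Sigma_*=\cov(\vc\zeta_*)$. We call an estimator $\tilde\cS$ \emph{efficient} if
\begin{equation}\label{eq:eff}
B(\tilde\cS)=E_n\zeta_*+o_P(n^{-1/2}).
\end{equation}
This property does not depend on the choice of $(\beta,\gamma)$. Section~5 shows that it agrees with the usual notion of efficiency.

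\section{One-round distributed estimation}
Let $\mathcal I_1,\ldots,\mathcal I_k$ be any partition of the sample, possibly unbalanced or data dependent. Fix an integer $K\ge1$ and a dense sequence $y_1,y_2,\ldots$ of distinct reals, and put $y_0=\infty$. Machine $j$ sends the $(K+1)\binom{p+2K+2}{p}$ numbers
\begin{equation}\label{eq:message}
\sum_{i\in\mathcal I_j}X_i^\nu I(Y_i\le y_\ell),\qquad |\nu|\le2K+2,\quad 0\le\ell\le K,
\end{equation}
where $X^\nu$ is the monomial with multi-index $\nu$. The central machine adds the messages, so nothing that follows depends on the partition.

Let $\varphi_K(u)$ be the vector that stacks $1,u,u^{\otimes2},\ldots,u^{\otimes K}$, and let $F_K(u,y)$ stack $I(y\le y_\ell)\varphi_K(u)$ for $0\le\ell\le K$. For $b\in\RR^{p\times d}$ and $\Gamma\in\RR^{q\times(p+1)}$, write $u=b\T X$, $v=\Gamma\tilde X$ and $F=F_K(u,Y)$, and define
\begin{gather*}
\hat g(b,\Gamma)=E_n(v\otimes F),\qquad \hat\Lambda(b,\Gamma)=E_n(vv\T\otimes FF\T),\\
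\hat G(b,\Gamma)\delta=E_n\big[\{C(1,u\T)\T\}\otimes F-v\otimes\dot FB\T v\big],\qquad \delta=(B,C)\in\DD .
\end{gather*}
We regard the linear map $\hat G$ as a matrix. All three quantities can be computed exactly from (\ref{eq:message}), at every $(b,\Gamma)$. For an orthogonal matrix $(b,b_\perp)$, let $\hat\Gamma(b,b_\perp)\tilde X$ be the pooled least squares residual of $b_\perp\T X$ on $(1,b\T X)$.

The central machine first computes an initial orthogonal matrix
\begin{equation}\label{eq:pilot}
(\hat\beta,\hat\gamma)\in\mathop{\rm argmin}_{(b,b_\perp)}\Big[\hat Q_K(b)+n^{1/3}\big\|\hat g\{b,\hat\Gamma(b,b_\perp)\}\big\|\Big],
\end{equation}
where
$$\hat Q_K(b)=\sum_{\ell=1}^K2^{-\ell}\min_{\|\alpha\|\le K}E_n\{I(Y\le y_\ell)-\alpha\T\varphi_K(b\T X)\}^2 .$$
This criterion is again a function of (\ref{eq:message}). The term $\hat Q_K$, a polynomial form of sliced regression \citep{WangXia}, excludes spurious roots of $\hat g$. The second term supplies a rate.

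Next it evaluates $\hat g,\hat G,\hat\Lambda$ at $\hat\beta$ and $\hat\Gamma=\hat\Gamma(\hat\beta,\hat\gamma)$, puts $\hat\Omega=(\hat\Lambda+K^{-1}I)^{-1}$, and takes one step:
\begin{equation}\label{eq:step}
(\hat B,\hat C)=(\hat G\T\hat\Omega\hat G)^{-1}\hat G\T\hat\Omega\hat g,\qquad \tilde\cS=\spn(\hat\beta+\hat\gamma\hat B).
\end{equation}
The output is arbitrary if an inverse fails to exist.

Let $\xi_K=V\otimes F_K(U,Y)$, and let $G_K,\Lambda_K,\Omega_K$ be the population versions of $\hat G,\hat\Lambda,\hat\Omega$ at $(\beta,\Gamma_0)$. Put $\Theta_K=(G_K\T\Omega_KG_K)^{-1}G_K\T\Omega_K$, and let $\zeta_K$ be the $q\times d$ component of $\Theta_K\xi_K$.

\begin{theorem}\label{th:one}
Suppose Assumptions 1--4 in the Appendix hold. There is $K_0$, depending on the law of $(X,Y)$, such that for every partition and every sequence $K=K_n$ with $K_0\le K=o(\log n/\log\log n)$,
$$B(\tilde\cS)=E_n\zeta_K+O_P(n^{-2/3+o(1)}).$$
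Moreover $\zeta_K\to\zeta_*$ in $L^2$ as $K\to\infty$. Hence if $K\to\infty$ in this range, however slowly, then $\tilde\cS$ is efficient and
$$n^{1/2}\vc B(\tilde\cS)\to N(0_{qd},\Sigma_*)$$
in distribution.
\end{theorem}

Problem (\ref{eq:pilot}) is not convex. The proof allows any initial subspace with error $O_P(n^{-1/3})$ in its place. For instance, if sliced inverse regression with finitely many of the $y_\ell$ is exhaustive, it can be computed from (\ref{eq:message}) and used instead.

The next theorem compares $\tilde\cS$ with pooled PSVM. The one-round procedure does not itself estimate the candidate matrix $M_0$, but it can be used to improve the PSVM estimator of that matrix too.

\begin{theorem}\label{th:compare}
Suppose Assumptions 1, 2 and 5 hold.

(i) $\Sigma_{\rm P}=\Sigma_*+\cov\{\vc(\zeta_{\rm P}-\zeta_*)\}$. In particular $\Sigma_*\preceq\Sigma_{\rm P}$.

(ii) Let $\tilde\cS=\spn(\tilde b)$ be efficient, and put $\Pi=\tilde b(\tilde b\T\hat\Sigma\tilde b)^{-1}\tilde b\T\hat\Sigma$. If $\check M-\hat M_n=o_P(n^{-1/2})$, then $n^{1/2}\vc(\Pi\check M\Pi\T-M_0)$ has a centered normal limit whose covariance is no larger than that for $\hat M_n$.
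\end{theorem}

\citet{JYY} prove their refined theorem by showing that its estimator is such an $\check M$. If the nonzero eigenvalues of $M_0$ are distinct, the delta method carries (ii) over to the leading eigenvectors.

\section{Refined distributed estimation under four moments}
Suppose an initial orthogonal matrix $(\hat\beta,\hat\gamma)$ has been broadcast. Then (\ref{eq:step}) is needed at only one value of $b$, and bounded functions can replace the polynomials. Let $\omega_0=0,\omega_1,\ldots$ be dense in $\RR^d$ with $\|\omega_r\|\le r$, and let $\varphi_K(u)$ now stack $\cos(\omega_r\T u)$ and $\sin(\omega_r\T u)$ for $0\le r\le K$. Machine $j$ sends the $O(p^2K^3)$ numbers
$$\sum_{i\in\mathcal I_j}\tilde X_i\tilde X_i\T I(Y_i\le y_\ell)\exp\{\mathrm i(\omega_r\pm\omega_{r'})\T\hat\beta\T X_i\},\qquad 0\le\ell,r,r'\le K.$$
These determine $\hat\Gamma,\hat g,\hat G$ and $\hat\Lambda$. The refined estimator is (\ref{eq:step}) with this $\varphi_K$.

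\begin{theorem}\label{th:refined}
Suppose Assumptions 1--3 hold and $(\hat\beta,\hat\gamma)-(\beta,\gamma)=O_P(n^{-\sigma})$ for some $\sigma>1/4$. If $K\to\infty$ and $K=n^{o(1)}$, then the refined estimator is efficient for every partition.
\end{theorem}

Any estimated projection $\hat P$ with error $O_P(n^{-\sigma})$ gives such an initial value. One applies the Gram--Schmidt process to $(\hat PZ_1,(I-\hat P)Z_2)$, where $Z_1$ and $Z_2$ are $p\times d$ and $p\times q$ Gaussian matrices drawn once. So one more round makes either estimator of \citet{JYY} efficient. If sliced inverse regression is exhaustive, two rounds in total suffice.

\section{Optimality of the variance and the message length}
We first show that $\Sigma_*$ cannot be improved even with pooled data. The result belongs to the line of \citet{SCW}, \citet{MZ13} and \citet{MJH}, and we prove it in the form needed here. Let $\eta(y\mid u)$ be the conditional density of $Y$ given $U$, and put $s=\nabla_u\log\eta(Y\mid U)$ and $\cJ=E(ss\T)$.

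\begin{theorem}\label{th:bound}
Suppose Assumptions 1--3 and 6 hold.

(i) There is a family of submodels through the true law, each satisfying Assumptions 1 and 2 with structural dimension $d$, whose scores form a linear space and for which $\zeta_*$ is the efficient influence function of the coordinate $B$ of the central subspace.

(ii) If $X$ is normal, then $\zeta_*=\Sigma_\perp^{-1}Vs\T\cJ^{-1}$ and $\Sigma_*=\cJ^{-1}\otimes\Sigma_\perp^{-1}$.

(iii) If $X$ is normal, $\eta>0$, $s$ is continuous in $u$ and Assumption 5 holds, then $\Sigma_{\rm P}-\Sigma_*$ is positive definite.
\end{theorem}

By Theorems 25.20 and 25.21 and Lemma 25.23 of \citet{vdV}, part (i) has the following consequences along these submodels. The limit law of every regular estimator is a convolution with $N(0,\Sigma_*)$. For a subconvex loss, no estimator has local asymptotic minimax risk below that of $N(0,\Sigma_*)$. An estimator is regular with limit $N(0,\Sigma_*)$ exactly when (\ref{eq:eff}) holds.

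By (iii) and Theorem~\ref{th:one}, a large \emph{fixed} $K$ already beats pooled PSVM in every direction. Full efficiency, in contrast, needs an unbounded number of sums. To make this precise we count bits. An \emph{additive protocol with $N_n$ bits} consists of an abelian group with at most $2^{N_n}$ elements, a measurable map $\Phi_n$ from $\RR^{p+1}$ to that group, and an estimator that is an arbitrary function of $\sum_{i=1}^n\Phi_n(X_i,Y_i)$. Each machine sends the sum over its own batch.

\begin{theorem}\label{th:bits}
There is an additive protocol with $N_n$ bits that is efficient at every law satisfying Assumptions 1--4 if and only if $N_n/\log n\to\infty$. The condition is necessary even if efficiency is required only for the regressions
\begin{equation}\label{eq:hard}
Y=(x_1^2+\cdots+x_d^2)^j+\varepsilon,\qquad (X\T,\varepsilon)\T\sim N(0,I_{p+1}),\qquad j=1,2,\ldots.
\end{equation}
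\end{theorem}

No lower bound is claimed for protocols that are not additive.

\section{Two examples}
Let $X\sim N(0,I_p)$ and let $\varepsilon\sim N(0,0.5^2)$ be independent of $X$. In Model II of \citet{JYY}, $Y=x_1(x_1+x_2+1)+\varepsilon$, and
$$\cJ=4\begin{pmatrix}6&2\\2&1\end{pmatrix},\qquad {\rm tr}(\cJ^{-1})=7/8 .$$
For an efficient estimator, $n$ times the squared Frobenius distance between the estimated and true projections therefore has a limit law with mean $7(p-2)/4$. At $n=30000$ and $p=10,20,30$, this corresponds to root mean square distances $0.022$, $0.032$ and $0.040$. The average distances reported for pooled PSVM in their Table 1 are $0.076$, $0.116$ and $0.151$. Our three figures are asymptotic values, not simulation results.

If instead $Y=x_1^2+\varepsilon$, then $L_\ell(\psi,t)=L_\ell(-\psi,t)$. For $\tau>0$, convexity gives $M_0=0$, so the population PSVM finds no direction. Theorem~\ref{th:one} still applies, with $\Sigma_*=I_{p-1}/16$.

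\section{Appendix}
\subsection{Algorithm}
\begin{enumerate}
\item Each machine sends the sums (\ref{eq:message}).
\item The central machine adds them, divides by $n$, and solves (\ref{eq:pilot}).
\item It forms $\hat\Gamma,\hat g,\hat G,\hat\Lambda$ from the same sums and returns $\tilde\cS$ in (\ref{eq:step}).
\end{enumerate}

\subsection{Regularity Conditions}
\noindent\textit{Assumption} 1. $X$ has a Lebesgue density that is positive almost everywhere on an open convex set and zero outside it, and $E\|X\|^4<\infty$.

\medskip\noindent\textit{Assumption} 2. $E(X\mid U)$ is an affine function of $U$.

\medskip\noindent\textit{Assumption} 3. Either (a) for each $y$, the function $P(Y\le y\mid U=u)$ has a $C^1$ version on the image $\mathcal U$ of the set in Assumption 1 under $\beta\T$, or (b) Assumption 5 holds for some choice of labels, weights and $\tau$.

\medskip\noindent\textit{Assumption} 4. $E\exp(c_0\|X\|)<\infty$ for some $c_0>0$.

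\medskip\noindent\textit{Assumption} 5. Each $L_\ell$ has a minimizer with $\psi_\ell\ne0$ and is twice differentiable there, with positive definite Hessian
$$2\tau\,{\rm diag}(\Sigma,0)+\lim_{h\downarrow0}E\{w_\ell h^{-1}\chi'(\rho_\ell/h)(X\T,-1)\T(X\T,-1)\}.$$
The matrix $M_0$ has rank $d$.

\medskip\noindent\textit{Assumption} 6. Let $\pi$ be the density of $(U,V)$. The conditional density $\eta$ exists with respect to a $\sigma$-finite measure, the functions $\pi^{1/2}$ and $\eta^{1/2}(y\mid\cdot)$ are locally Lipschitz on $\RR^p$ and $\RR^d$, and $E\{(1+\|X\|^2)(\|\nabla\log\pi\|^2+\|s\|^2)\}<\infty$.

\begin{remark}
Assumption 5 collects what the PSVM theory uses: the Hessian formula, its invertibility and the rank condition behind Theorem 1 of \citet{JYY}, and the convergence of the smoothed Hessian in their Proposition 2. Their setting thus falls under Assumption 3(b). Assumption 4 is stronger than the moment condition they state, although the proof of their Lemma 2 uses an exponential moment of squared projections of $X$. Assumption 6 is not used in Theorems 1--3.
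\end{remark}

\subsection{Proofs of Propositions and Theorems}
We write $C_0$ for a constant and $\kappa_n$ for a deterministic sequence of size $n^{o(1)}$. Both may change from line to line.

\begin{proof}[Proof of Proposition~\ref{pr:psvm}]
Write $\psi=\beta a+\gamma_*b$. After a shift of the intercept, the decision function is $a\T U+b\T V-t$, and $\psi\T\Sigma\psi=\var(a\T U)+b\T\Sigma_\perp b$. By (\ref{eq:key}) and Jensen's inequality, setting $b=0$ does not increase $L_\ell$. The minimizer $\theta_\ell$ is unique by convexity and Assumption 5, so $\psi_\ell=\beta a_\ell$. Thus $\rho_\ell$ is a function of $(U,Y)$ and $P(\rho_\ell=0)=0$. By (\ref{eq:key}), the Hessian $\mathbf H$ is block diagonal in $(a,t)$ and $b$, with $b$ block $H_\ell$.

Let $D$ be the gradient at $\theta_\ell$ of the sum of $\tau\{\psi\T(X-EX)\}^2$ and the weighted hinge loss. It is square integrable, its $b$ block is $-Ve_\ell$, and its other block is a function of $(U,Y)$. The equation $ED=0$ gives
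\begin{equation}\label{eq:foc}
E(We_\ell)=0.
\end{equation}
Fix $z$. The error in linearizing one hinge term between $\theta_\ell$ and $\theta_\ell+n^{-1/2}z$ is at most $\Delta_nI(|\rho_\ell|\le\Delta_n)$, where $\Delta_n=C_0n^{-1/2}\|\tilde X\|$. The sum of $n$ such errors has variance $o(1)$. Since $\hat\Sigma=E_n(X-EX)(X-EX)\T+O_P(n^{-1})$,
$$n\{\hat L_\ell(\theta_\ell+n^{-1/2}z)-\hat L_\ell(\theta_\ell)\}=z\T n^{1/2}E_nD+z\T\mathbf Hz/2+o_P(1).$$
If convex random functions have such an expansion at each $z$, with $\mathbf H$ positive definite and a tight linear coefficient, their minimizers are within $o_P(1)$ of the minimizer of the quadratic \citep[Basic Corollary]{HP}. Hence $\hat b_\ell=H_\ell^{-1}E_n(Ve_\ell)+o_P(n^{-1/2})$, and $\hat A=\sum_\ell\hat a_\ell\hat a_\ell\T$ is asymptotically linear with an influence function depending only on $(U,Y)$. With $B_n=\sum_\ell\hat b_\ell a_\ell\T A^{-1}$, multiplying out gives
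\begin{equation}\label{eq:M}
\hat M_n=(\beta+\gamma_*B_n)\hat A(\beta+\gamma_*B_n)\T+O_P(n^{-1}).
\end{equation}
As $A$ is nonsingular, eigenspace perturbation gives $B(\hat\cS_n)=B_n+O_P(n^{-1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:onto}]
(i) Define $e_{\ell,h}$ by replacing $I(\rho_\ell>0)$ with $\chi(\rho_\ell/h)$ in $e_\ell$, and put $f_h=\sum_\ell e_{\ell,h}H_\ell^{-1}cA^{-1}a_\ell\in\cF$. As $h\downarrow0$, we have $V\T f_h\to\ip{c}{\zeta_{\rm P}}$ in $L^2$, and $E(f_hW\T)\to0$ by (\ref{eq:foc}). Also
$$-E(VV\T\dot f_h)=\sum_\ell E\big[\{w_\ell h^{-1}\chi'(\rho_\ell/h)+2\tau\}VV\T\big]H_\ell^{-1}cA^{-1}a_\ell a_\ell\T\to c .$$

(ii) Let $(B,C)$ be orthogonal to $\cG\cF$. It suffices to show $B=0$, because the choice $f=CW$ then gives $C=0$. Under Assumption 3(b) this follows from (i).

Under 3(a), fix $y'$ and put $\Psi(u)=P(Y\le y'\mid U=u)$. Take $f=B\phi(u)\{I(y\le y')-\Psi(u)\}$ with $\phi\in C^1_c(\mathcal U,\RR^d)$. The factor in braces has mean zero given $X$, so
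$$0=\ip{(B,C)}{\cG f}=E\{\nabla\Psi(U)\T B\T\cov(V\mid U)B\phi(U)\}.$$
The function $\phi$ is arbitrary, and $\cov(V\mid U)$ is positive definite because $X$ has a density. Hence $B\nabla\Psi=0$ on $\mathcal U$ for every $y'$. If $B$ had a nonzero row, the conditional law of $Y$ would be constant along that direction in the convex set $\mathcal U$. This contradicts the minimality of $d$.
\end{proof}

\begin{proof}[Proofs of Theorems~\ref{th:one} and~\ref{th:refined}]
We use four lemmas, proved in the next subsection. All suppose Assumptions 1--3. The first three cover both the \emph{polynomial case}, with Assumption 4 and $K=o(\log n/\log\log n)$, and the \emph{trigonometric case}, with $K=n^{o(1)}$. Let $\cF_K$ consist of the $\RR^q$-valued linear functions of $F_K(u,y)$. The formula for $\cG$ applies to them in both cases.

\begin{lemma}\label{le:dense}
The pairs $(V\T f,\cG f)$ with $f\in\bigcup_K\cF_K$ form a dense subset of $\cT$.
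\end{lemma}

\begin{lemma}\label{le:limit}
There is $K_1$ such that $G_K$ has full column rank for $K\ge K_1$. Moreover $\zeta_K\to\zeta_*$ in $L^2$.
\end{lemma}

\begin{lemma}\label{le:step}
If $K\ge K_1$ and $(\hat\beta,\hat\gamma)-(\beta,\gamma)=O_P(n^{-\sigma})$ with $1/4<\sigma\le1/2$, then (\ref{eq:step}) satisfies $B(\tilde\cS)=E_n\zeta_K+O_P(\kappa_nn^{-2\sigma})$.
\end{lemma}

\begin{lemma}\label{le:pilot}
In the polynomial case there is $K_0\ge K_1$ such that, if $K\ge K_0$, the minimizer (\ref{eq:pilot}) satisfies $\|\gamma\T\hat\beta\|=O_P(n^{-1/3})$.
\end{lemma}

In the polynomial case, replace $(\hat\beta,\hat\gamma)$ by $(\hat\beta O_1,\hat\gamma O_2)$ with $O_1,O_2$ orthogonal. Because $\varphi_K$ consists of tensor powers, both $\varphi_K$ and $v\otimes F$ are multiplied by orthogonal matrices. The criterion in (\ref{eq:pilot}) is unchanged, $\hat B$ becomes $O_2\T\hat BO_1$, and so $\tilde\cS$ is unchanged. Aligning the principal vectors and using $1-\cos\vartheta\le\sin^2\vartheta$ on $[0,\pi/2]$, we may therefore assume that
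\begin{equation}\label{eq:align}
\|(\hat\beta,\hat\gamma)-(\beta,\gamma)\|\le2\|\gamma\T\hat\beta\|.
\end{equation}
Lemmas~\ref{le:pilot} and~\ref{le:step}, with $\sigma=1/3$, give the expansion in Theorem~\ref{th:one}. If $K\to\infty$, then $n^{1/2}E_n(\zeta_K-\zeta_*)\to0$ in $L^2$ by Lemma~\ref{le:limit}, as the summands have mean zero. This proves Theorem~\ref{th:one}. Theorem~\ref{th:refined} follows in the same way from Lemmas~\ref{le:limit} and~\ref{le:step}, with $\min(\sigma,1/2)$ in place of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compare}]
By Proposition~\ref{pr:onto}(i), the entries of $\zeta_{\rm P}-\zeta_*$ lie in $\cT_0$. They are thus orthogonal to all entries of $\zeta_*$, which proves (i).

For (ii), choose the basis $\tilde b=\beta+\gamma_*\tilde B$, where $\tilde B=E_n\zeta_*+o_P(n^{-1/2})$. Since $\beta\T\Sigma\gamma_*=0$, we have $\Pi\gamma_*=O_P(n^{-1/2})$. Hence $\Pi(\beta+\gamma_*B_n)=\tilde b+O_P(n^{-1})$, and (\ref{eq:M}) gives
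$$\Pi\check M\Pi\T=(\beta+\gamma_*\tilde B)\hat A(\beta+\gamma_*\tilde B)\T+o_P(n^{-1/2}).$$
The influence function of this matrix is a linear function of $\zeta_*$ plus a function of $(U,Y)$. That of $\hat M_n$ is obtained by adding a linear function of $\zeta_{\rm P}-\zeta_*$. The added term is orthogonal to $\zeta_*$, and by (\ref{eq:key}) to all square integrable functions of $(U,Y)$. So the covariances add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
(i) Let $\cN$ be the space of bounded functions $z(U,V)$ with $Ez=0$ and $E(Vz\mid U)=0$. Regard $(U,V)$ as fixed affine coordinates of $X$. For $\delta=(B,C)\in\DD$, $z\in\cN$ and small $t$, let $P_t$ be the law under which
$$(U',V',Y)=(U+tB\T V,\ V-tCW,\ Y)$$
has density $(1+tz)\pi\eta$. Under $P_t$ we have $E(V'\mid U')=0$. The law of $(U',V')$ is equivalent to $\pi$, and the conditional density of $Y$ is $\eta(\cdot\mid U')$. So Assumptions 1 and 2 hold, and the central subspace is $\spn(\beta+t\gamma_*B)$, with coordinate $tB+O(t^2)$.

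The change of variables has determinant $1+O(t^2)$ and acts on root densities by unitary operators that converge strongly to the identity. By Assumption 6, $(1+\|x\|)\nabla(\pi\eta)^{1/2}$ is square integrable. The fundamental theorem of calculus therefore shows that $P_t$ is differentiable in quadratic mean, with score $S_\delta+z$, where
$$S_\delta=V\T Bs+S'_\delta,\qquad S'_\delta=V\T B\nabla_u\log\pi-(CW)\T\nabla_v\log\pi .$$
These scores form a linear space.

Let $f\in\cF$. Conditional independence gives $E(zV\T f)=0$. Integration by parts along the divergence-free field $(B\T v,-C(1,u\T)\T)$ gives
$$E(S_\delta V\T f)=E\{f\T CW-V\T\dot fB\T V\}=\ip{\delta}{\cG f}.$$
Here one inserts a smooth cutoff and removes it by the moment bounds in Assumptions 1 and 6. Passing to the closure,
\begin{equation}\label{eq:ibp}
E\{\xi(S_\delta+z)\}=\ip{\delta}{\bar c}\qquad\text{for all }(\xi,\bar c)\in\cT .
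\end{equation}
In particular $E\{\zeta_*(S_\delta+z)\}=B$, so $\zeta_*$ is an influence function. It remains to show that its entries lie in the closure of the scores.

Let $\cH$ be the $L^2$ closure of $\{V\T f:f\in\cF\}$. By (\ref{eq:ibp}), $\cG f$ is a continuous linear function of $V\T f$, and $\cT$ is the graph of its extension to $\cH$. Thus $\cT_0$ consists of the elements of $\cH$ orthogonal to every $S_\delta$. Each $\ip{c}{\zeta_*}$ is therefore the projection of some $S_\delta$ onto $\cH$.

\begin{lemma}\label{le:tangent}
The space $\cH$ contains every square integrable variable $V\T f(U,Y)$ with $f$ measurable. It also contains every square integrable mean zero function of $X$ that is orthogonal to $\cN$.
\end{lemma}

The variable $S'_\delta$ has mean zero, because $S_\delta$ and $V\T Bs$ do. Let $z_0$ be its projection onto the closure of $\cN$. By Lemma~\ref{le:tangent}, $S_\delta-z_0\in\cH$, while $z_0\perp\cH$. So the projection of $S_\delta$ onto $\cH$ is $S_\delta-z_0$, which is a limit of scores.

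(ii) For normal $X$, the vector $V$ is independent of $(U,Y)$ and
$$S'_\delta=V\T\{\Sigma_\perp^{-1}CW-B\cov(U)^{-1}(U-EU)\}.$$
For each $B$ some $C$ makes this vanish, so every $V\T Bs$ is a score $S_\delta$. By (\ref{eq:ibp}) and Proposition~\ref{pr:onto}(ii), $S_\delta=0$ forces $\delta=0$. Hence $\cJ$ is nonsingular. Differentiating $\int\eta=1$ in the weak sense gives $E(s\mid U)=0$. It follows that $\xi=V\T\Sigma_\perp^{-1}c\cJ^{-1}s\in\cH$ satisfies $E(\xi S_\delta)=\ip{B}{c}$ for all $\delta$, so $\xi\in\cT_c$. Being a score, $\xi$ is orthogonal to $\cT_0$, and thus equals $\ip{c}{\zeta_*}$.

(iii) By Theorem~\ref{th:compare}(i), we must show that $\ip{c}{\zeta_{\rm P}}=\ip{c}{\zeta_*}$ almost surely implies $c=0$. As $V$ is nondegenerate and independent of $(U,Y)$, this equality gives
$$\Sigma_\perp^{-1}c\cJ^{-1}s(u,y)=f_1(u,y)+Du$$
almost everywhere, for a matrix $D$ and a function $f_1$ with finitely many values. Since $\eta>0$, for almost every $y$ the continuous function $\Sigma_\perp^{-1}c\cJ^{-1}s(u,y)-Du$ takes values in a finite set. It is therefore a constant $f_2(y)$ in that set. Now $E(s\mid U)=0$ shows that $DU$ is bounded, so $D=0$ and $\ip{c}{\zeta_*}=V\T f_2(Y)$. The first component of $\cG f_2$ is zero and $\cT$ is a graph, so $c=0$.
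\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bits}]
\emph{Sufficiency.} Choose $K\to\infty$ with $K=o(\log n/\log\log n)$ and, for large $n$,
$$4(K+1)\binom{p+2K+2}{p}\log_2n\le N_n .$$
Multiply each summand in (\ref{eq:message}) by $n$, round it to an integer, and add modulo $n^4$. With probability tending to one, $\max_i\|X_i\|\le\log^2n$. Then every integer total has size at most $n^{2+o(1)}$, and each sliced moment is recovered to within $1/n$.

Replace $E_n$ by the linear functional with these approximate moments. This preserves the rotation invariance used for (\ref{eq:align}). It changes $\hat g,\hat G,\hat\Lambda,\hat Q_K$ and $\hat\Gamma$ by $O_P(\kappa_n/n)$, uniformly on bounded sets of arguments. Such changes are absorbed by the error terms in the proofs of Lemmas~\ref{le:step} and~\ref{le:pilot}, so the estimator remains efficient.

\emph{Necessity.} We show that, under one fixed law, the group sum nearly determines arbitrarily many sample means, and that each costs order $\log n$ bits. We use the entropy increments of a random walk on a group \citep{KV}. Summing information over time in this way is familiar from streaming lower bounds \citep{BGW}.

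Let $P^{(j)}$ be the law (\ref{eq:hard}), which satisfies Assumptions 1--4 and 6, and take $(\beta,\gamma)=I_p$. By symmetry $\cJ$ is a multiple of $I_d$. By Theorem~\ref{th:bound}(ii), the $(1,1)$ entry of $\zeta_*$ is a nonzero multiple of $V_1U_1\|U\|^{2j-2}(Y-\|U\|^{2j})$. Call this entry $\zeta^{(j)}$. It is a polynomial of degree $4j$.

Let $Z_1,Z_2,\ldots$ be independent with the uniform law $P^{(0)}$ on $[0,1]^{p+1}$, and put $T_m=\sum_{i\le m}\Phi_n(Z_i)$. For bounded $f$, exchangeability gives
\begin{equation}\label{eq:v}
v_m(f):=\frac1mE\var\Big\{\sum_{i\le m}f(Z_i)\,\Big|\,T_m\Big\}=\var f(Z_1)-m\var E\{f(Z_m)\mid T_m\}.
\end{equation}
For $m\le M$, divide $Z_1,\ldots,Z_M$ into $\lfloor M/m\rfloor$ blocks of length $m$ and a remainder. Conditioning on the group sums of the blocks and on the remainder can only reduce the expected conditional variance. So $Mv_M\ge\lfloor M/m\rfloor mv_m$, and
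\begin{equation}\label{eq:mono}
v_m(f)\le2v_M(f),\qquad m\le M.
\end{equation}

Fix $j$. The density of $P^{(j)}$ is positive and continuous, so $P^{(j)}=\epsilon P^{(0)}+(1-\epsilon)P'$ for some $\epsilon\in(0,1)$ and some law $P'$. Generate the sample from this mixture, and let $M$ be the number of points drawn from $P^{(0)}$. By efficiency, there is $\epsilon_n\to0$ such that, with probability tending to one, $M\ge\epsilon n/2$ and $nE_n\zeta^{(j)}$ is within $\epsilon_nn^{1/2}$ of a function of the group sum. Fix values of the mixture labels and of the points from $P'$ at which the conditional probability of this event is at least its unconditional probability. We obtain deterministic $M=M_n\ge\epsilon n/2$ and functions $h_n$ with
$$\Xi_n-h_n(T_M)\to0\text{ in probability},\qquad \Xi_n=M^{-1/2}\sum_{i\le M}\{\zeta^{(j)}(Z_i)-E\zeta^{(j)}(Z_1)\}.$$
The fourth moments of $\Xi_n$ are bounded. Truncating $h_n$ at $\pm t$ shows that $\limsup_nv_M(\zeta^{(j)})\le C_0/t^2$ for every $t$. By (\ref{eq:mono}),
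\begin{equation}\label{eq:small}
\max_{m\le n^{1/2}}v_m(\zeta^{(j)})\to0 .
\end{equation}

Now fix $r$. Constants below may depend on $r$. The polynomials $1,\zeta^{(1)},\ldots,\zeta^{(r)}$ have distinct degrees, so their span contains $f=(f_1,\ldots,f_r)\T$ with mean zero and identity covariance under $P^{(0)}$. Put $\mu_m=E\{f(Z_m)\mid T_m\}$. Since $v_m^{1/2}$ is a seminorm vanishing on constants, (\ref{eq:v}) and (\ref{eq:small}) give $E\|\mu_m\|^2\ge r/(2m)$ for all $m\le n^{1/2}$, once $n$ is large. Also $\mu_m$ is a conditional expectation of $m^{-1}\sum_{i\le m}f(Z_i)$, so it is bounded and $E\|\mu_m\|^3\le C_0m^{-3/2}$.

For bounded $\mu$ we have $\log Ee^{\mu\T f(Z_1)}\le\|\mu\|^2/2+C_0\|\mu\|^3$. Apply the variational inequality for relative entropy to the law of $Z_m$ given $T_m$, with test function $\mu_m\T f$. The mutual information then satisfies
$$\mathrm I(Z_m;T_m)\ge\tfrac12E\|\mu_m\|^2-C_0E\|\mu_m\|^3\ge\frac r{4m}-C_0m^{-3/2}.$$
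Given $Z_m$, the sum $T_m$ is a translate of $T_{m-1}$. Hence $\mathrm I(Z_m;T_m)={\rm Ent}(T_m)-{\rm Ent}(T_{m-1})$, where Ent is Shannon entropy and $T_0=0$. Summing over $m\le n^{1/2}$ gives
$$N_n\log2\ge(r/8)\log n-C_0 .$$
As $r$ is arbitrary, $N_n/\log n\to\infty$.
\end{proof}

\subsection{Proofs of Lemmas}
\begin{proof}[Proof of Lemma~\ref{le:dense}]
A continuous linear functional on $L^2\times\DD$, evaluated at $(V\T f,\cG f)$, has the form
$$\mathcal L(f)=E\{(zV+CW)\T f-V\T\dot fB\T V\},\qquad z\in L^2,\quad(B,C)\in\DD .$$
By the Hahn--Banach theorem it suffices to show that $\mathcal L$ vanishes on $\bigcup_K\cF_K$ if and only if it vanishes on $\cF$.

The trigonometric class is contained in $\cF$. Suppose $\mathcal L$ vanishes on it. By continuity in $\omega$, it vanishes at $a\,e^{\mathrm i\omega\T u}I(y\le y_\ell)$ for all $a\in\RR^q$, $\omega\in\RR^d$ and $\ell\ge0$. Fourier inversion and Fubini's theorem extend this to $\phi(u)I(y\le y_\ell)$ with $\phi\in C_c^\infty$, and mollification extends it to $C^1_c$. Multiplying by expanding smooth cutoffs and using dominated convergence covers every $C^1$ function $\phi$ with bounded derivative. Under Assumption 4 it also covers every polynomial $\phi$. For fixed $\phi$, the map $J\mapsto\mathcal L\{\phi I(y\in J)\}$ is a finite signed measure vanishing on the half-lines $(-\infty,y_\ell]$, so it is zero. Thus $\mathcal L$ vanishes on $\cF$ and, under Assumption 4, on the polynomial class.

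Conversely, suppose Assumption 4 holds and $\mathcal L$ vanishes on the polynomial class. The function $\omega\mapsto\mathcal L\{a\,e^{\mathrm i\omega\T u}I(y\le y_\ell)\}$ is holomorphic in a tube around $\RR^d$, and all its derivatives vanish at zero. So it is identically zero, and $\mathcal L$ vanishes on the trigonometric class.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:limit}]
A coefficient vector $\alpha$ defines $f_\alpha\in\cF_K$ with $\alpha\T\xi_K=V\T f_\alpha$ and $G_K\T\alpha=\cG f_\alpha$. The subspaces $\cG\cF_K$ increase with $K$. Their union is dense in the finite-dimensional space $\DD$, by Lemma~\ref{le:dense} and Proposition~\ref{pr:onto}. So they equal $\DD$ from some $K_1$ on.

Fix $c$. Then $\ip{c}{\zeta_K}=\alpha_K\T\xi_K$ with $\alpha_K=\Theta_K\T(c,0)$, and $\alpha_K$ minimizes
$$E(\alpha\T\xi_K)^2+\|\alpha\|^2/K\quad\text{subject to}\quad G_K\T\alpha=(c,0).$$
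In particular $\ip{c}{\zeta_K}\in\cT_c$. Given $\epsilon>0$, Lemma~\ref{le:dense} and a small correction from $\cF_{K_1}$ produce $K'$ and $f\in\cF_{K'}$ with $\cG f=(c,0)$ and $E(V\T f)^2\le E\ip{c}{\zeta_*}^2+\epsilon$. Its coefficient vector, padded with zeros, is feasible for every $K\ge K'$ and has a fixed norm. Hence $\limsup_KE\ip{c}{\zeta_K}^2\le E\ip{c}{\zeta_*}^2$. Since $\ip{c}{\zeta_*}\perp\cT_0$,
$$E\ip{c}{\zeta_K-\zeta_*}^2=E\ip{c}{\zeta_K}^2-E\ip{c}{\zeta_*}^2\to0 .$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:step}]
Restrict $(b,\Gamma)$ to a fixed ball around $(\beta,\Gamma_0)$. Let $\mathcal E_1$ bound the integrands of $\hat g,\nabla\hat g,\hat G$ and $\hat\Lambda$ there, and let $\mathcal E_2$ bound their first derivatives. In the polynomial case we can take $\mathcal E_1=\mathcal E_2=C_0^K(1+\|X\|)^{2K+2}$, and Assumption 4 gives $E(1+\|X\|)^{4K+4}\le(C_0K)^{4K+4}$. In the trigonometric case we can take $\mathcal E_i=C_0K^{C_0}(1+\|X\|)^{i+1}$. In both cases $E\mathcal E_1^2+E\mathcal E_2\le\kappa_n$.

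By Chebyshev's inequality, $\hat g,\nabla\hat g,\hat G$ and $\hat\Lambda$ at $(\beta,\Gamma_0)$ are within $O_P(\kappa_nn^{-1/2})$ of their means. By Markov's inequality, their derivatives are $O_P(\kappa_n)$ uniformly on the ball. The matrix $\hat\Gamma$ is a smooth function of $(\hat\beta,\hat\gamma)$ and $E_n\tilde X\tilde X\T$, so $\hat\Gamma-\Gamma_0=O_P(n^{-\sigma})$. Therefore, at $(\hat\beta,\hat\Gamma)$, both $\hat G-G_K$ and $\hat\Lambda-\Lambda_K$ are $O_P(\kappa_nn^{-\sigma})$.

Put $B'=\gamma\T\hat\beta$, and define $C'$ and $D'$ by $(\hat\Gamma-\Gamma_0)\tilde X=D'V-C'W$. The vector $(\hat\beta-\beta)\T X$ is $B'^{\mathrm T}V$ plus an affine function of $U$. By (\ref{eq:key}), neither this affine function nor $D'V$ contributes to the derivative of $E\hat g$ at $(\beta,\Gamma_0)$. That derivative, in the direction $(\hat\beta-\beta,\hat\Gamma-\Gamma_0)$, is thus $-G_K\delta'$ with $\delta'=(B',C')$. Taylor's formula gives
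\begin{equation}\label{eq:g}
\hat g(\hat\beta,\hat\Gamma)=E_n\xi_K-G_K\delta'+O_P(\kappa_nn^{-2\sigma})=O_P(\kappa_nn^{-\sigma}).
\end{equation}
We have $\kappa_n^{-1}I\preceq\Omega_K\preceq KI$ and $G_K\T G_K\succeq G_{K_1}\T G_{K_1}\succ0$, and all dimensions are at most $\kappa_n$. So $\|\Theta_K\|\le\kappa_n$, and the resolvent identity shows that the sample version of $\Theta_K$ differs from it by $O_P(\kappa_nn^{-\sigma})$. Since $\Theta_KG_K=I$,
$$\hat B=E_n\zeta_K-B'+O_P(\kappa_nn^{-2\sigma}).$$
Finally, $\gamma\T(\hat\beta+\hat\gamma\hat B)=B'+\hat B+O_P(\kappa_nn^{-2\sigma})$ and $\beta\T(\hat\beta+\hat\gamma\hat B)=I_d+O_P(\kappa_nn^{-\sigma})$. Together with $E_n\zeta_K=O_P(n^{-1/2})$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:pilot}]
For $b$ with orthonormal columns, put
$$Q(b)=\sum_{\ell\ge1}2^{-\ell}E\var\{I(Y\le y_\ell)\mid b\T X\}.$$
Then $Q(b)\ge Q(\beta)$. Equality holds only if $Y\indep X\mid b\T X$, that is, only if $\gamma\T b=0$.

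The function $Q$ is continuous. Indeed, its $\ell$th expectation is the least squared error of a $[0,1]$-valued predictor of $I(Y\le y_\ell)$ based on the first $d$ coordinates of $(b,b_\perp)\T X$. The joint law of these variables is continuous in total variation, because orthogonal maps act continuously on $L^1(\RR^p)$. By compactness, for every $\epsilon_0>0$,
\begin{equation}\label{eq:sep}
\inf\{Q(b):\|\gamma\T b\|\ge\epsilon_0\}>Q(\beta).
\end{equation}

Let $Q_K$ be the population version of $\hat Q_K$. Then $Q_K\ge Q-2^{-K}$. Also $Q_K(\beta)\to Q(\beta)$, since under Assumption 4 polynomials are dense in the square integrable functions of $U$, by the analyticity argument of Lemma~\ref{le:dense}. Each empirical risk in $\hat Q_K$ is a combination of at most $\kappa_n$ sliced moments, with coefficients at most $C_0^K$. Each of these moments has variance at most $\kappa_n/n$. Hence $\sup_b|\hat Q_K(b)-Q_K(b)|=o_P(1)$.

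Compare the minimizer in (\ref{eq:pilot}) with $(\beta,\gamma)$, where (\ref{eq:g}) applies with $\sigma=1/2$. This gives
$$Q(\hat\beta)+n^{1/3}\|\hat g(\hat\beta,\hat\Gamma)\|\le Q_K(\beta)+2^{-K}+o_P(1).$$
Thus $\|\hat g(\hat\beta,\hat\Gamma)\|=O_P(n^{-1/3})$. By (\ref{eq:sep}), for each $\epsilon_0$ there is $K_0\ge K_1$ such that, if $K\ge K_0$, then $\epsilon:=\|\gamma\T\hat\beta\|\le\epsilon_0$ with probability tending to one.

Align the bases as in (\ref{eq:align}), so that $\|\hat\Gamma-\Gamma_0\|\le C_0\epsilon+O_P(n^{-1/2})$. The subvector of $\hat g$ that uses only $F_{K_1}$ is within $O_P(n^{-1/2})$ of its expectation, uniformly on bounded sets. That expectation is a fixed polynomial in $(b,\Gamma)$. It vanishes at $(\beta,\Gamma_0)$, and its derivative there was computed in the proof of Lemma~\ref{le:step}. If $c_1>0$ is the smallest singular value of $G_{K_1}$, it follows that
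$$\|\hat g(\hat\beta,\hat\Gamma)\|\ge c_1\epsilon-C_0\epsilon^2-O_P(n^{-1/2}),$$
with $C_0$ independent of $K$. Choosing $\epsilon_0=c_1/(2C_0)$ yields $\epsilon=O_P(n^{-1/3})$.
\end{proof}

\end{document}
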